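# Which Losses with Memory Can Be Boosted? The Full-Dimensional Classes over a Finite Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Brukhim, Hazan and Lu boost online learners for linear losses into learners for smooth, jointly convex losses of the last $H$ actions. We ask how far convexity can be relaxed when there are finitely many actions and the adversary is oblivious. We give a complete answer for loss classes that contain the basic linear losses and are *full-dimensional*, that is, span the space of all losses.

Such a class admits black-box boosting with polynomially many queries if and only if it lies in one of finitely many explicit cones. For two actions there are exactly $2^{2^{H-1}-1}$ cones, among them the submodular and the multimodular losses. For a class inside a cone, $N$ randomized weak learners leave an excess loss of $\Theta(1/\sqrt N)$ per round. For every other such class, any budget of $e^{o(T)}$ queries leaves regret linear in the horizon $T$, for some weak learner whose own regret is sublinear. The lower bound also applies to a stable linear system with an on/off input and quadratic costs.

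## 1 Introduction

Online gradient boosting combines its weak learners by averaging their predictions. Agarwal, Brukhim, Hazan and Lu [1] showed that this remains sound in a system with state. If the loss is smooth and jointly convex in the last $H$ actions, then $N$ copies of a linear learner with regret $R$ give regret $R+O(T/N)$.

State makes convexity easy to lose. A nonlinear transition can turn a linear cost into a non-convex function of past actions. An actuator with finitely many settings cannot play an average at all. In the latter case a booster can still treat the average as a distribution and sample from it. It must then decide how to correlate its samples over time, before seeing the losses that depend on them.

In this paper we determine when this, or any other black-box method, can succeed. The obstacle is specific to memory: consecutive windows share $H-1$ actions, so the correlations chosen for one window constrain the next. We show that for full-dimensional classes this constraint leaves only finitely many possibilities, and that every one of them gives a boosting algorithm.

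### 1.1 Our contributions

There are $k\ge2$ actions, the memory is $H\ge 2$, and the sequence of examples and losses is fixed in advance. The weak learner has regret $R$ on linear losses with memory, as in [1]. Every loss class is assumed to contain zero and the indicators of single actions.

A *schedule* $\sigma$ assigns an optimal transport rule to each word of length at most $H-2$. It determines a way of correlating actions, and a cone $\mathcal K_\sigma$ of losses for which that correlation is optimal. For a full-dimensional class $\mathcal L$ our bounds are as follows. Hidden constants depend on $k$, $H$ and $\mathcal L$.

| Loss class | Access to the weak learner | Regret |
|---|---|---|
| Inside some $\mathcal K_\sigma$ | one deterministic copy | at most $R$ |
| Inside some $\mathcal K_\sigma$ | $N$ randomized copies | at most $R+O(T/\sqrt N)$, and $1/\sqrt N$ is optimal |
| Inside no $\mathcal K_\sigma$ | any $Q$ queries | $\Omega(T)$, even with $R=O(\sqrt{T\log(QT)})$ |

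Different schedules give different maximal classes, so these classes can be counted (Theorem 3.1). For two actions and $H=2,3,4,5$ there are $2$, $8$, $128$ and $32768$ of them. Each is described by an exchange inequality of the same form as submodularity (Theorem 3.7).

For classes that are not full-dimensional we give a sufficient condition and a necessary condition, but no classification.

### 1.2 Applications

Section 4 considers a stable linear system with input $u_t\in\{-1,1\}$, output $u_t+\rho u_{t-1}+\rho^2u_{t-2}$, and quadratic tracking costs. Boosting is possible for $\rho\in\{0,1\}$ and impossible for every $\rho\in(0,1)$.

A variant has inputs in $[-1,1]$, bilinear dynamics and affine costs. It shows that stability alone does not suffice for the reduction in [1, Section 4], whichever efficient black-box booster is used.

### 1.3 Related work

**Boosting.** The closest work is [1], which builds on the model of losses with memory in [2]. For smooth convex losses without memory, Beygelzimer et al. [4] prove that $T/N$ is optimal. They also observe that one deterministic learner suffices. Hazan and Singh [13] boost for general convex losses. Running an online algorithm across the copies within a round, as we do, is an idea of Brukhim et al. [5]. Sufficient conditions for reducing memoryless non-convex losses to linear ones appear in [16, 17]. We know of no earlier classification of boostable losses with memory.

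**Rounding.** Hazan and Kale [12] learn submodular losses by rounding their convex envelope. Optimal transport between consecutive decisions is used in caching [18], and lossless online rounding is studied for matchings in [6]. The minimax step of our lower bound is in the spirit of oblivious rounding [9]. The dichotomy for valued constraint problems [21] is an offline analogue of our question, without a sliding window.

**Couplings and discrete convexity.** Building a joint law by coupling the two ends of a word given its middle is the D-vine construction [14, 3]. Lemma 3.6 follows the lexicographic method used for fiber products of toric ideals and triangulations [20, 10]. Our sorted pairs are modeled on sorting [19] and on coherent routes in framed graphs [7]. Multimodularity is due to Hajek [11]; see also [15]. We show that black-box boosting forces a structure of this kind.

## 2 Setting and definitions

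**Online regression with memory.** Let $\mathcal Y=\{0,\dots,k-1\}$ and let $\Delta$ be the set of distributions on $\mathcal Y$. We write $e_a\in\Delta$ for the point mass at $a$, and $e_y=(e_{y_1},\dots,e_{y_h})$ for a word $y\in\mathcal Y^h$. For any sequence $z$, put $z_{[t]}=(z_{t-H+1},\dots,z_t)$.

In round $t$ the player sees an example $x_t$ and picks $y_t\in\mathcal Y$. If $t\ge H$, it then sees $\ell_t:\mathcal Y^H\to[0,1]$ and pays $\ell_t(y_{[t]})$. Sums over $t$ run from $H$ to $T$. For a class $\mathcal F$ of maps from examples to actions,

$$\mathrm{Regret}=\mathbb E\sum_t\ell_t(y_{[t]})-\min_{f\in\mathcal F}\sum_t\ell_t(f_{[t]}),\qquad f_t=f(x_t).$$

A *loss class* is a set $\mathcal L$ of such losses that contains $0$ and every indicator $y\mapsto\mathbf 1[y_j=a]$. It is *full-dimensional* if it spans $\mathbb R^{\mathcal Y^H}$. This holds, for example, if it contains all small perturbations of some loss.

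**Online boosting.** A *weak learner with regret $R$* predicts $q_t\in\Delta$ on example $x_t$. For $t\ge H$ it then receives a linear loss $g_t\in[0,1]^{H\times k}$. For every fixed sequence and every $f\in\mathcal F$ it guarantees

$$\mathbb E\sum_t\langle g_t,\;q_{[t]}-e_{f_{[t]}}\rangle\le R. \tag{1}$$

This is Assumption 3.2 of [1] on the action set $\Delta$, with an expectation to allow randomization.

A booster knows $\mathcal L$, $T$ and $R$, but has access to $\mathcal F$ only through the weak learner. We consider two kinds of access.

- An *$N$-copy booster* runs $N$ independent copies, as in [1]. Each copy sees the examples in order and receives linear losses chosen by the booster.
- A deterministic weak learner is a map from a history and a current example to $\Delta$. A *$Q$-query booster* evaluates this map at $Q$ arguments of its choice, with histories shorter than $T$. It may thus rewind the learner and repeat or reorder examples.

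With a deterministic learner, an $N$-copy booster makes $NT$ queries. We call $\mathcal L$ *boostable* if some booster with $\mathrm{poly}(T)$ queries has worst-case regret $o(T)$ on $\mathcal L$ whenever its deterministic weak learner has regret $o(T)$.

**Couplings.** For $p\in\Delta^h$, let $\Pi(p)$ be the polytope of laws on $\mathcal Y^h$ with marginals $p_1,\dots,p_h$. The convex envelope of a loss is

$$\hat\ell(p)=\min_{\nu\in\Pi(p)}\langle\ell,\nu\rangle ,\qquad p\in\Delta^H.$$

A minimizer is called *$\ell$-optimal*. Note that $\hat\ell(e_y)=\ell(y)$.

**Definition 2.1.** A class $\mathcal L$ satisfies the *overlap condition* if every $p\in\Delta^{H+1}$ has a coupling whose marginals on the first $H$ and on the last $H$ letters are both $\ell$-optimal for all $\ell\in\mathcal L$.

**Schedules.** Let $r,s\in\mathbb R^k_{\ge0}$ have equal sums. A *plan* is a nonnegative matrix with row sums $r$ and column sums $s$. A cost matrix $c\in\mathbb R^{k\times k}$ is *generic* if every such pair $(r,s)$ has a unique cheapest plan. The map from $(r,s)$ to that plan is the *transport rule* of $c$.

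Let $\tau_k$ be the number of transport rules. It is finite, and equals the number of regular triangulations of a product of two $(k-1)$-simplices [8]. For $k=2$ the plans form a segment, so there are two rules. Rule $+$ selects the unique plan $m$ with $m_{01}m_{10}=0$. Rule $-$ selects the unique plan with $m_{00}m_{11}=0$.

A *schedule* $\sigma$ assigns a transport rule $\sigma_w$ to each word $w$ of length $0,\dots,H-2$. It defines laws $\mu_h(p)$ on $\mathcal Y^h$, for $p\in\Delta^h$ and $h\le H$, as follows. Let $\mu_0$ be the unit mass on the empty word, and let $\mu_1(p)=p$. For $h\ge2$ and $w\in\mathcal Y^{h-2}$, set

$$\begin{gathered}r_w(a)=\mu_{h-1}(p_{1:h-1})(aw),\qquad s_w(b)=\mu_{h-1}(p_{2:h})(wb),\\ \mu_h(p)(awb)=\sigma_w(r_w,s_w)_{ab}.\end{gathered} \tag{2}$$

For a law $\nu$ on $\mathcal Y^h$, we call the matrix $(\nu(awb))_{a,b}$ its *slice* at $w$.

By induction on $h$, both $r_w$ and $s_w$ sum to $\mu_{h-2}(p_{2:h-1})(w)$, so (2) is well defined. Summing (2) over $b$ or over $a$ returns the two laws of length $h-1$, which continues the induction. Consequently,

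$$\text{the marginal of }\mu_h(p)\text{ on any interval }I\text{ is }\mu_{|I|}(p_I). \tag{3}$$

In particular $\mu_h(p)\in\Pi(p)$. Finally, define

$$\mathcal K_\sigma=\{\ell\in\mathbb R^{\mathcal Y^H}:\ \mu_H(p)\text{ is }\ell\text{-optimal for every }p\in\Delta^H\}.$$

This is a convex cone. It contains every linear combination of the indicators, and hence the constants.

## 3 Main results

**Theorem 3.1.** *For a full-dimensional loss class $\mathcal L$, the following are equivalent.*

*(a) $\mathcal L$ is boostable.*

*(b) $\mathcal L$ satisfies the overlap condition.*

*(c) $\mathcal L\subseteq\mathcal K_\sigma$ for some schedule $\sigma$.*

*The schedule in (c) is unique. The maximal boostable full-dimensional classes are exactly the sets $\mathcal K_\sigma\cap[0,1]^{\mathcal Y^H}$, and their number is*

$$\tau_k^{\,1+k+\dots+k^{H-2}}.$$

The next three subsections prove (c)⇒(a), (a)⇒(b) and (b)⇒(c). Only the last implication uses full dimension.

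### 3.1 Boosting Along a Schedule

Algorithm 1 averages the weak predictions and rounds the averages according to $\sigma$. It trains the copies on the linear parts of affine lower bounds for the loss.

---

**Algorithm 1** Boosting along a schedule

1. **Input:** copies $\mathcal A_1,\dots,\mathcal A_N$, schedule $\sigma$, step size $\eta=\sqrt{k/(8N)}$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Obtain the predictions $q_t^1,\dots,q_t^N$ on $x_t$. Let $p_t$ be their average and let $h=\min\{t,H\}$.
4. &emsp;Draw $y_t$ as the last letter under $\mu_h(p_{t-h+1:t})$, conditioned on the other letters being $y_{t-h+1:t-1}$.
5. &emsp;**if** $t\ge H$ **then** receive $\ell_t$, set every entry of $g_t^1$ to $1/2$, and **for** $i=1,\dots,N$ **do**
6. &emsp;&emsp;Pass $g_t^i$ to $\mathcal A_i$.
7. &emsp;&emsp;Find $z\in\mathcal Y^H$ minimizing $\ell_t(z)-\langle g_t^i,e_z\rangle$.
8. &emsp;&emsp;Let $g_t^{i+1}$ be $g_t^i+\eta\,(q^i_{[t]}-e_z)$ with its entries clipped to $[0,1]$.

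---

**Theorem 3.2.** *If every $\ell_t$ lies in $\mathcal K_\sigma\cap[0,1]^{\mathcal Y^H}$, then Algorithm 1 satisfies*

$$\mathrm{Regret}\le R+HT\sqrt{\frac{k}{2N}}.$$

*If the weak learner is deterministic, a variant with one copy has regret at most $R$.*

*Proof.* The feedback does not depend on the sampled actions, so we may condition on all the $p_t$. By (3) and induction on $t$, the window $y_{[t]}$ has law $\mu_H(p_{[t]})$. Its expected loss is therefore $\hat\ell_t(p_{[t]})$.

Put $\ell^\circ(g)=\min_z\{\ell(z)-\langle g,e_z\rangle\}$. We claim that

$$\hat\ell(p)=\max_{g\in[0,1]^{H\times k}}\{\ell^\circ(g)+\langle g,p\rangle\}. \tag{4}$$

Taking expectations under an optimal coupling gives "$\ge$". Conversely, linear programming duality gives functions $v_j$ on $\mathcal Y$ with $\sum_jv_j(z_j)\le\ell(z)$ for all $z$ and $\sum_j\langle v_j,p_j\rangle=\hat\ell(p)$. For $j=1,\dots,H$ in turn, replace $v_j(a)$ by

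$$\min_{z:\,z_j=a}\Big\{\ell(z)-\sum_{i\ne j}v_i(z_i)\Big\}.$$

This preserves feasibility and does not decrease $v_j$, so it preserves optimality. Since $\ell$ takes values in $[0,1]$, the new $v_j$ has $\max v_j-\min v_j\le1$. The rows $g_j=v_j-\min v_j$ then attain (4).

Fix $t$. Line 8 is projected gradient ascent on the concave functions $g\mapsto\ell_t^\circ(g)+\langle g,q^i_{[t]}\rangle$. The supergradients have squared norm at most $G^2=2H$. The starting point is within squared distance $D^2=Hk/4$ of every point of the cube. The standard regret bound $D^2/(2\eta)+\eta NG^2/2$ for this method [22] equals $H\sqrt{kN/2}$. Together with (4), it gives

$$\hat\ell_t(p_{[t]})\le\frac1N\sum_{i=1}^N\Big(\ell_t^\circ(g_t^i)+\langle g_t^i,q^i_{[t]}\rangle\Big)+H\sqrt{\frac k{2N}} .$$

The losses of copy $i$ are determined by the coins of the earlier copies, so (1) applies to it. Moreover $\ell_t^\circ(g_t^i)+\langle g_t^i,e_{f_{[t]}}\rangle\le\ell_t(f_{[t]})$. Summing over $t$ proves the first claim.

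A deterministic learner satisfies (1) on every realized sequence. We may therefore take $N=1$ and pass it a maximizer of (4) at its own window $q_{[t]}$. The last term in the display then disappears. ∎

Since (1) is linear in the comparator, the same bounds hold against $\mathrm{conv}(\mathcal F)$, where a mixture is charged the envelope $\hat\ell_t$.

### 3.2 A Lower Bound for All Black-Box Boosters

**Theorem 3.3.** *Suppose that a loss class $\mathcal L$ violates the overlap condition. Then there is $\gamma>0$ with the following property. For all $T>H$, all $Q\ge1$ and every $Q$-query booster, there are a class $\mathcal F=\{f\}$, a deterministic weak learner with regret*

$$R=6H^2\sqrt{T\ln(QT)},$$

*and a fixed sequence with losses in $\mathcal L$ on which*

$$\mathrm{Regret}\ge\gamma\lfloor T/(H+1)\rfloor-1 .$$

*This holds even if the booster knows all the examples in advance.*

The examples will be $x_t=t$, cut into consecutive *blocks* of length $H+1$. The following lemma provides a weak learner that, with high probability, reveals only the marginals of a random comparator. It is proved in Appendix A.1.

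**Lemma 3.4.** *Fix $T>H$, $Q\ge1$ and $p_1,\dots,p_T\in\Delta$. There is a deterministic algorithm $\mathcal B$ that predicts $p_x$ on any example $x$ it has not seen before. For each $f:\{1,\dots,T\}\to\mathcal Y$ there is also a deterministic weak learner $\mathcal A_f$ for $\{f\}$, with regret $6H^2\sqrt{T\ln(QT)}$, such that the following holds. If $f$ is random, is independent across blocks, and has $f(x)\sim p_x$, then on any fixed query $\mathcal A_f$ and $\mathcal B$ disagree with probability at most $1/(QT)$.*

We use the lemma as follows. Suppose that its hypothesis on $f$ holds conditionally on the $p_x$ and on all the losses. Run the booster with $\mathcal B$ in place of $\mathcal A_f$, using the same coins, and call this the *ideal run*. Its queries are conditionally independent of $f$. By a union bound, the real and ideal runs coincide except with probability $1/T$. The total loss lies in $[0,T]$, so

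$$\text{the expected regrets of the two runs differ by at most }1. \tag{5}$$

*Proof of Theorem 3.3.* Let $p\in\Delta^{H+1}$ violate the overlap condition. A *test* is a pair $\theta=(j,\ell)$ with $j\in\{1,2\}$ and $\ell\in\mathcal L$. For $y\in\mathcal Y^{H+1}$ define

$$d_\theta(y)=\ell(y_{j:j+H-1})-\hat\ell(p_{j:j+H-1}).$$

No law $\nu$ on $\mathcal Y^{H+1}$ has $\langle d_\theta,\nu\rangle\le0$ for every test. Indeed, the indicator tests would force $\nu\in\Pi(p)$, and $\nu$ would then satisfy Definition 2.1 at $p$. By compactness, finitely many tests already exclude every $\nu$. The minimax theorem now gives a distribution $\pi$ on these tests and a number $\gamma>0$ such that

$$\mathbb E_{\theta\sim\pi}\,d_\theta(y)\ge\gamma\qquad\text{for all }y\in\mathcal Y^{H+1}. \tag{6}$$

Treat the complete blocks independently, giving each the marginals $p$. In each block draw a test $(j,\ell)\sim\pi$. The loss is $\ell$ in round $j+H-1$ of the block and zero in its other rounds. On the tested window, draw $f$ from an $\ell$-optimal coupling. Draw its remaining value independently with the prescribed marginal. On a final incomplete block use zero losses, $p_x=e_0$ and $f=0$.

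Whatever the test, $f$ has the same marginals, so (5) applies.

Consider a block of the ideal run, and condition on the booster's coins and on the earlier tests. Let $y$ be the word that the booster would play if all losses in this block were zero. This word is independent of the current test. The booster plays according to $y$ up to and including the tested round, because it sees only zeros before acting there.

The comparator's expected loss given the test is $\hat\ell(p_{j:j+H-1})$. By (6), the block contributes at least $\gamma$ to the expected regret. Sum over the blocks, apply (5), and fix an outcome of the tests and of $f$ that attains at least the average. ∎

### 3.3 Overlapping Windows Force a Schedule

**Lemma 3.5.** *A full-dimensional class that satisfies the overlap condition lies in $\mathcal K_\sigma$ for exactly one schedule $\sigma$.*

*Proof.* By the overlap condition, each $p\in\Delta^H$ has a coupling that is optimal for all of $\mathcal L$. Two such couplings have equal inner products with a spanning set, so there is only one. Call it $\nu_H(p)$.

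*Step 1: shorter windows.* Uniqueness and the overlap condition give the following identity for $h=H$ and all $p\in\Delta^{h+1}$:

$$\begin{aligned}&\text{law of the last }h-1\text{ letters under }\nu_h(p_{1:h})\\ &\qquad=\text{law of the first }h-1\text{ letters under }\nu_h(p_{2:h+1}).\end{aligned} \tag{7}$$

The left side does not involve $p_{h+1}$, and the right side does not involve $p_1$. The common value is thus a function of $p_{2:h}$ alone, which we call $\nu_{h-1}(p_{2:h})$.

It follows that deleting the first letter from $\nu_h(p_{1:h})$ gives $\nu_{h-1}(p_{2:h})$, and deleting the last gives $\nu_{h-1}(p_{1:h-1})$. Identity (7) then holds for $h-1$, since both sides are the law of the middle $h-2$ letters under $\nu_h(p_{1:h})$. Descending in this way defines $\nu_H,\dots,\nu_1$, and these laws satisfy (3).

*Step 2: transport rules.* Let $c$ be the sum of a basis chosen from $\mathcal L$. Since $\nu_H(p)$ minimizes every summand, any $c$-optimal coupling does too. Hence $\nu_H(p)$ is the unique $c$-optimal coupling.

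For $y\in\mathcal Y^h$ put $c_h(y)=c(y0^{H-h})$. The couplings of $(p,e_0,\dots,e_0)$ are the couplings of $p\in\Delta^h$ with zeros appended. By Step 1, $\nu_h(p)$ is therefore the unique $c_h$-optimal coupling of $p$.

For $w\in\mathcal Y^{h-2}$, consider the matrix $(c_h(awb))_{a,b}$. The couplings of $(r,e_w,s)$ are exactly the plans for $(r,s)$. So this matrix has a unique cheapest plan for all probability vectors $r,s$, and by scaling it is generic. Let $\sigma_w$ be its transport rule.

*Step 3: the recursion.* Let $p\in\Delta^h$ be arbitrary. Replacing the slice of $\nu_h(p)$ at $w$ by another plan with the same row and column sums keeps the law in $\Pi(p)$. By optimality, the slice must be the plan selected by $\sigma_w$. By Step 1, its row and column sums are given by $\nu_{h-1}$ as in (2). Induction gives $\nu_h=\mu_h$ for all $h$, and so $\mathcal L\subseteq\mathcal K_\sigma$.

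Finally, any schedule $\sigma'$ with $\mathcal L\subseteq\mathcal K_{\sigma'}$ produces the laws $\nu_H$, and by (3) all the $\nu_h$. Then $\sigma'_w(r,s)$ is the slice of $\nu_h(r,e_w,s)$ at $w$, so $\sigma'=\sigma$. ∎

It remains to show that no schedule gives a degenerate cone.

**Lemma 3.6.** *For every schedule $\sigma$, the cone $\mathcal K_\sigma$ is polyhedral and has nonempty interior. It contains a function $c$ for which $\mu_H(p)$ is the unique $c$-optimal coupling of every $p$.*

*Proof.* Let $c_w$ be a generic matrix with rule $\sigma_w$. For $2\le h\le H$ define

$$c^{(h)}(y)=\sum_{i=1}^{H-h+1}c_{y_{i+1:i+h-2}}(y_i,y_{i+h-1}).$$

Fix $p$. Let $\Pi_h$ be the set of couplings whose marginal on each interval $I$ of length $h$ is $\mu_h(p_I)$. By (3),

$$\Pi(p)=\Pi_1\supseteq\Pi_2\supseteq\dots\supseteq\Pi_H=\{\mu_H(p)\}.$$

Take $\nu\in\Pi_{h-1}$ and an interval $I$ of length $h$. Each slice of the marginal $\nu_I$ has the row and column sums in (2). Its $c_w$-cost is thus at least that of the corresponding slice of $\mu_h(p_I)$, with equality only if they coincide. Since $\Pi_h$ is nonempty, it is exactly the set of minimizers of $c^{(h)}$ on $\Pi_{h-1}$.

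Hence $\mu_H(p)$ is a vertex of $\Pi(p)$. Moreover, if $z=\nu-\mu_H(p)$ for another coupling $\nu$, then

$$\big(\langle c^{(2)},z\rangle,\dots,\langle c^{(H)},z\rangle\big)\text{ is nonzero, and its first nonzero entry is positive.} \tag{8}$$

Let $Z$ be the set of unit vectors that, for some $p$, point from $\mu_H(p)$ along an edge of $\Pi(p)$. This set is finite. Indeed, if the midpoint of an edge has support $S$, then the direction of the edge spans the space of vectors supported on $S$ with zero marginals. That space depends only on $S$.

A vertex is optimal exactly when no edge leaving it decreases the objective. Therefore

$$\mathcal K_\sigma=\{\ell:\langle\ell,z\rangle\ge0\text{ for all }z\in Z\}.$$

By (8) and finiteness, $c=\sum_h\varepsilon^hc^{(h)}$ satisfies all these inequalities strictly for small $\varepsilon>0$. It is an interior point, and its optimal coupling is always unique. ∎

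*Proof of Theorem 3.1.* The one-copy booster of Theorem 3.2 gives (c)⇒(a). Theorem 3.3 with $Q=\mathrm{poly}(T)$ gives (a)⇒(b). Lemma 3.5 gives (b)⇒(c) and uniqueness.

Each $\mathcal K_\sigma$ has nonempty interior and is closed under positive scaling and under adding constants. So $\mathcal K_\sigma\cap[0,1]^{\mathcal Y^H}$ is a full-dimensional boostable class. By uniqueness, none of these classes contains another. They are therefore exactly the maximal ones, and there is one for each schedule. ∎

**Remark.** Full dimension cannot be dropped from (a)⇒(c). Take $k=2$, $H=3$, and the class consisting of zero, the indicators and $\ell(y)=y_1y_3$. Coupling $y_{t-2}$ with $y_t$ by rule $-$ attains $\hat\ell$ in every round, so the proof of Theorem 3.2 boosts this class. At uniform marginals, however, every schedule gives $y_1=y_3$, and hence loss $1/2$, while $\hat\ell=0$.

### 3.4 Two Actions

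For $k=2$ a schedule is a choice of sign for each binary word of length at most $H-2$. The cones then have a direct description.

Let $u,v\in\{0,1\}^H$ differ at positions $i_1<\dots<i_m$, and let $w_j$ be their common subword strictly between $i_j$ and $i_{j+1}$. Call the pair *sorted* if, for every $j<m$,

$$u_{i_j}=u_{i_{j+1}}\iff\sigma_{w_j}=+ .$$

Exchanging the letters of $u$ and $v$ at a position changes neither the $i_j$ nor the $w_j$. A scan from left to right thus gives a unique unordered sorted pair $\{u',v'\}$ with $u'+v'=u+v$.

**Theorem 3.7.** *For $k=2$, a function $\ell$ lies in $\mathcal K_\sigma$ if and only if*

$$\ell(u')+\ell(v')\le\ell(u)+\ell(v)\qquad\text{for all }u,v\in\{0,1\}^H. \tag{9}$$

*Proof.* We first show that a coupling $\nu\in\Pi(p)$ equals $\mu_H(p)$ exactly when all pairs in its support are sorted. An unsorted pair exists exactly when some interval marginal of $\nu$ gives positive mass to both $0w1$ and $1w0$ with $\sigma_w=+$, or to both $0w0$ and $1w1$ with $\sigma_w=-$. The absence of these patterns says that every slice of every interval marginal is the plan selected by its rule. By induction on the length of the interval, this is (2).

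In particular, the uniform law on $\{u',v'\}$ is $\mu_H$ of its marginals. The uniform law on $\{u,v\}$ has the same marginals. So (9) is necessary. For the function $c$ of Lemma 3.6, the inequality is strict whenever $\{u,v\}$ is unsorted.

Conversely, assume (9). Among the $\ell$-optimal couplings of $p$, choose one that minimizes $c$. If its support contained an unsorted pair, we could move a small mass from $u,v$ to $u',v'$. This would preserve the marginals and $\ell$-optimality, and would decrease $c$. Hence the chosen coupling is $\mu_H(p)$. ∎

Three choices of signs illustrate the theorem.

- **All signs $+$.** Here $\{u',v'\}=\{u\vee v,u\wedge v\}$, and (9) is submodularity.
- **All signs $-$.** At the positions where $u$ and $v$ differ, the ones go alternately to $u'$ and $v'$. Then (9) is discrete midpoint convexity in the prefix sums, which is multimodularity [11, 15]. The numbers of ones in $u'$ and $v'$ differ by at most one, so this cone contains every convex function of $y_1+\dots+y_H$.
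- **$H=3$, with $\sigma_\emptyset=+$ and $\sigma_0=\sigma_1=-$.** No sorted pair with two or more differences contains $010$ or $101$. So this cone contains all nonnegative penalties on these two words, that is, on reversing a switch immediately.

### 3.5 The Optimal Number of Weak Learners

The rate $1/N$ of [1] is not attainable for any full-dimensional class.

**Theorem 3.8.** *For every full-dimensional loss class $\mathcal L$ there is $\gamma'>0$ with the following property. For all $N\ge1$, all $T>H$ and every $N$-copy booster, there are a class $\mathcal F=\{f\}$, a randomized weak learner with regret $6H^2\sqrt{T\ln(NT^2)}$, and a fixed sequence with losses in $\mathcal L$ on which*

$$\mathrm{Regret}\ge\gamma' T/\sqrt N-1 .$$

The proof is in Appendix A.2. For fixed $N$ the weak learner's regret is $o(T)$, so the dependence on $N$ in Theorem 3.2 is optimal.

## 4 Limits of Boosting for Control

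Consider the linear system with input $u_t\in\{-1,1\}$, state $\xi_t=(u_{t-1},u_{t-2})$ and output

$$z_t=u_t+\rho u_{t-1}+\rho^2u_{t-2},\qquad 0\le\rho\le1 .$$

Its transition matrix is nilpotent, so it is stable in the sense of [1, Section 4], with no truncation error. Policies map an exogenous example to an input. Let $\mathcal L_\rho$ consist of zero, the indicators, and the tracking costs $(z_t-r)^2/36$ for $r\in[-3,3]$.

If inputs in $[-1,1]$ were allowed, these costs would be smooth and convex, and Theorem 3.3 of [1] would apply for every $\rho$. With two inputs the answer changes.

**Corollary 4.1.** *The class $\mathcal L_\rho$ is boostable if and only if $\rho\in\{0,1\}$. For $0<\rho<1$, Theorem 3.3 holds with $\gamma=\rho^2(1-\rho)/18$, using only the costs $0$ and $z_t^2/36$.*

*Proof.* For $\rho=0$ each cost depends on one input, so it lies in every $\mathcal K_\sigma$. For $\rho=1$ each tracking cost is convex in the number of positive inputs, so it lies in the multimodular cone. Theorem 3.2 covers both cases.

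Let $0<\rho<1$. The minimum of $|\rho^2u_1+\rho u_2+u_3|$ is $|1-\rho-\rho^2|$, attained exactly at $\pm(1,1,-1)$. The next smallest value is $1-\rho+\rho^2$. The squares of these values differ by $4\rho^2(1-\rho)$.

The uniform law on the two minimizers has uniform marginals. So at uniform marginals the envelope of $z^2/36$ equals its minimum. No word of length four is minimal in both windows, because the first requires $u_2=-u_3$ and the second requires $u_2=u_3$. Testing each window with probability $1/2$ gives (6) with $\gamma=4\rho^2(1-\rho)/72$. ∎

The only nonzero cost here is known in advance, and either window alone could be rounded without loss. The failure comes from their overlap.

The obstruction persists with a convex action set if the dynamics are nonlinear. Let $u_t\in[-1,1]$ and consider the bilinear system

$$\xi_{t+1}=\big(u_t,\ \xi_t^{(1)},\ u_t\xi_t^{(1)},\ u_t\xi_t^{(2)},\ \xi_t^{(3)}\big).$$

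Its state depends only on the last three inputs, so it is stable. The affine cost

$$\tfrac1{36}\Big(1+\rho^2+\rho^4+2\rho\,\xi^{(3)}_{t+1}+2\rho^2\xi^{(4)}_{t+1}+2\rho^3\xi^{(5)}_{t+1}\Big)$$

equals $z_t^2/36$ on inputs $\pm1$, and is affine in each input separately. Rounding a booster's inputs independently to $\pm1$, with the same means, therefore preserves its expected cost. Charging the cost one step later gives the booster no extra information. So the lower bound of Corollary 4.1 holds for this system as well, with the time index shifted by one.

## 5 Conclusions

Over a finite action set, a full-dimensional class of losses with memory can be boosted from linear learners exactly when one schedule rounds all of its losses optimally. Every schedule occurs, and the optimal excess loss with $N$ randomized copies is of order $1/\sqrt N$. We leave open the classification of lower-dimensional classes, where the remark in Section 3.3 shows that further rounding schemes appear, and of general non-convex losses on continuous action sets.

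## A Appendix

### A.1 Proof of Lemma 3.4

Set

$$d=\ln\big((H+1)QT^2\big),\qquad\eta=\frac2H\sqrt{\frac dT},\qquad R_0=2H^2\sqrt{dT}.$$

**The algorithms.** Each of the $H$ rows of a linear loss is charged to one prediction, and hence to the example on which that prediction was made. Let $G_x\in\mathbb R^k$ be the sum of the rows charged to $x$ so far. On example $x$, algorithm $\mathcal B$ predicts the exponential weights distribution proportional to $p_x(a)e^{-\eta G_x(a)}$. On a new example this is $p_x$.

Algorithm $\mathcal A_f$ follows $\mathcal B$ until its regret against $f$ first exceeds $R_0$. From then on it predicts $e_{f(x)}$.

When it switches, its regret is at most $R_0+H$. Only the next $H-1$ losses involve earlier predictions, and each adds at most $H$. Since $d\le3\ln(QT)$, its regret on every sequence is at most

$$R_0+H^2\le3H^2\sqrt{dT}\le6H^2\sqrt{T\ln(QT)}.$$

**A switch is unlikely.** Fix a history. List its rows in order of arrival as $g_1,\dots,g_M\in[0,1]^k$, where $M\le HT$. Let row $m$ be charged to the prediction $q_m$ of $\mathcal B$ on the example $x_m$. Let $\tilde q_m$ be the exponential weights distribution for $x_m$ computed from all rows before $m$. None of these quantities depends on $f$.

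At most $H^2$ rows arrive between the prediction $q_m$ and row $m$. So the vectors $G_{x_m}$ defining $q_m$ and $\tilde q_m$ differ by some $v\in[0,H^2]^k$. Along the segment between these vectors, the mean of $g_m$ has derivative $-\eta\,\mathrm{Cov}(g_m,v)$. Hence

$$|\langle g_m,q_m-\tilde q_m\rangle|\le\eta H^2/4. \tag{10}$$

Put $Z_x=\sum_{m:x_m=x}\langle g_m,\tilde q_m-e_{f(x)}\rangle$, and let $M_x$ be the number of terms in this sum. Hoeffding's lemma gives

$$\ln\sum_a\tilde q_m(a)e^{-\eta g_m(a)}\le-\eta\langle g_m,\tilde q_m\rangle+\eta^2/8 .$$

Summed over the rows charged to $x$, the left side telescopes to $\ln\sum_ap_x(a)e^{-\eta G_x(a)}$. Since $f(x)\sim p_x$, we obtain $\mathbb E\,e^{\eta Z_x}\le e^{\eta^2M_x/8}$.

Examples in one residue class modulo $H+1$ lie in different blocks, so their $Z_x$ are independent. By Markov's inequality, within each class

$$\sum_xZ_x\le\frac\eta8\sum_xM_x+\frac d\eta$$

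except with probability $e^{-d}$. Add these bounds over the $H+1$ classes and use (10). Except with probability $(H+1)e^{-d}$, the regret of $\mathcal B$ on this history is at most

$$\frac{\eta HT}8+\frac{(H+1)d}\eta+\frac{\eta H^3T}4\le\frac{\eta H^3T}2+\frac{2Hd}\eta=R_0 .$$

The history in a query has at most $T$ prefixes. So $\mathcal A_f$ switches on it with probability at most $T(H+1)e^{-d}=1/(QT)$. ∎

### A.2 Proof of Theorem 3.8

**A switching cost inside the class.** Let $w=0^{H-2}$ and $S=\{00w,01w,10w,11w\}$. Since $\mathcal L$ is full-dimensional, some $\ell\in\mathcal L$ has

$$\kappa=\ell(00w)+\ell(11w)-\ell(01w)-\ell(10w)\ne0 .$$

Put $b=1$ if $\kappa<0$ and $b=0$ otherwise, and define $D(y)=\mathbf 1[y_1=1]-\mathbf 1[y_2=b]$. On $S$ we have $\ell=\frac{|\kappa|}2|D|+\alpha$, where $\alpha$ is a linear combination of indicators.

Let $n(y)$ count the positions at which $y$ has a letter that no word of $S$ has there. For a large constant $C$, the function

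$$\varphi=\frac{2(\ell-\alpha)}{|\kappa|}+Cn$$

equals $|D|$ on $S$ and is at least $|D|$ everywhere.

Since $-\mathbf 1[y_j=a]=\sum_{a'\ne a}\mathbf 1[y_j=a']-1$, each of $\varphi$, $D$ and $-D$ is a constant plus a nonnegative combination of members of $\mathcal L$. Also $0\in\mathcal L$. So there is $\varepsilon>0$, depending only on $\mathcal L$, such that for each $\psi\in\{\varphi,D,-D\}$ some random member of $\mathcal L$ has mean $\varepsilon\psi$ plus a constant. Constants do not affect regret.

**The instance.** Let $\delta=1/(4\sqrt N)$. Independently in each complete block, draw $m\in\{-2,\dots,2\}$ with probability $\frac29\omega_m$, where

$$\omega_0=2,\quad\omega_{\pm1}=1,\quad\omega_{\pm2}=\tfrac14,\qquad\text{and put}\qquad\psi_0=\psi_{\pm2}=\varphi,\quad\psi_{\pm1}=\mp D .$$

In round $H$ of the block use the random loss associated with $\psi_m$. Use zero in the other rounds.

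To define $f$ on the block, draw an independent uniform $U\in[0,1]$. The first value of $f$ is $1$ if $U<(1+m\delta)/2$, and $0$ otherwise. The second is $b$ if $U<1/2$, and $1-b$ otherwise. All other values are $0$. Given $m$, the first $H$ values lie in $S$ and satisfy $\mathbb E D=m\delta/2$ and $\mathbb E|D|=|m|\delta/2$. Hence

$$\mathbb E\,\psi_m(f)=\tfrac29\big(\tfrac\delta2-\delta\big)=-\delta/9. \tag{11}$$

Treat an incomplete block as in Theorem 3.3. Let $p_x$ be the marginal of $f(x)$ given $m$, and apply Lemma 3.4 with $Q=NT$. The weak learner runs $\mathcal A_f$ and outputs the point mass at a fresh sample from its prediction. This leaves its expected regret on every fixed sequence unchanged.

Given the $p_x$, the function $f$ is independent of the losses. So (5) applies, with the same sampling coins in both runs. In the ideal run, the copies return independent samples from $p_t$.

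**The booster's loss.** Within a block of the ideal run, only the $N$ samples on the first example have a law that depends on $m$. Encode them as $z\in\{-1,1\}^N$, with likelihood

$$P_m(z)=\prod_{i=1}^N\frac{1+m\delta z_i}2 .$$

For $s=\pm\delta$ we have $(1+s)^2/(1+2s)\le1+2\delta^2$. Thus $P_{\pm1}^2\le e^{1/8}P_0P_{\pm2}$, and the AM–GM inequality gives

$$P_{\pm1}\le\sqrt{2P_0P_{\pm2}}\le2P_0+\tfrac14P_{\pm2}. \tag{12}$$

Condition on the earlier blocks, the booster's coins and the other samples in this block. The first $H$ actions in the block are then a function $y(z)$. Using $\varphi\ge|D|$ and (12),

$$\begin{aligned}\mathbb E\,\psi_m(y)&=\tfrac29\sum_z\Big[\big(2P_0+\tfrac14P_2+\tfrac14P_{-2}\big)\varphi(y(z))-(P_1-P_{-1})D(y(z))\Big]\\ &\ge\tfrac29\sum_z\Big[2P_0+\tfrac14P_2+\tfrac14P_{-2}-\max\{P_1,P_{-1}\}\Big]\,|D(y(z))|\ \ge\ 0 .\end{aligned}$$

With (11), each complete block contributes at least $\varepsilon\delta/9$ to the expected regret of the ideal run. There are at least $T/(2(H+1))$ complete blocks. Applying (5) and fixing an instance that attains at least the average proves the theorem, with $\gamma'=\varepsilon/(72(H+1))$. ∎
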